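# A short proof of stability for the convex electoral model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem on Nesterov's electoral model for soft clustering. In this model, voters follow the Logit rule with a convex 1-Lipschitz distance function, and a prox-function with convexity parameter one ties each party to its core values. We show directly that a round of elections is Lipschitz continuous in the $\ell_1$-distance between voting probabilities. The argument uses no potential function, entropy, or dual norms. It gives stability and linear convergence whenever the individual tolerance of the parties is less than twice the volatility of the voters. This doubles the original range, and the factor two cannot be increased. The original error bound follows for all rounds after the first. It also follows for the first round if the parties start at their core values and the prox-function vanishes there; these two conditions cannot be dropped.

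**Keywords:** soft clustering, electoral models, Logit choice, contraction, linear convergence.

## 1 Introduction

**Motivation.** The classical models of cluster analysis, hard $K$-means [4] and fuzzy $C$-means [2], lead to nonconvex problems. The first is NP-hard even for two clusters [1]. Nesterov [8] proposed a tractable alternative, in which the $N$ data points are voters and the $K$ centers are political parties. Voters choose among the parties at random, with volatility $\mu$, and prefer the closer ones. Parties then move towards their supporters, at a penalty with weight $1/\tau$ for leaving their core values. The distance is convex and 1-Lipschitz, and the penalty has convexity parameter one. Put

$$\lambda=\frac{\tau N}{\mu}.$$

The main result of [8] is its Theorem 3, whose stability part is restated there as Theorem 4. It says that for $\lambda<1$ the elections converge to a limit which does not depend on the initial positions. Moreover, if the parties start at their core values, then the probability vectors $p_{i,t}$ of the voters in round $t$ satisfy

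$$\Big[\sum_{i=1}^N\|p_{i,t}-p_{i,*}\|_1^2\Big]^{1/2}\le\frac{\lambda^{t-1}}{1-\lambda}\,N^{1/2},\qquad t\ge1. \tag{1.1}$$

The proof in [8] represents the elections as alternating minimization of a bivariate potential. It needs a general theory for such potentials, the variational description of Logit probabilities, strong convexity of the entropy, and the computation of a mixed matrix norm and its dual. We know of no other proof. Müller and Shikhman [6] extend the scheme to inexact minimization, taking the basic Lipschitz estimates from [8].

The goal of this paper is to obtain the theorem without these tools. We add up the displacements of the parties, and we measure the change of a voter's probabilities in the $\ell_1$-norm. Then each half of a round takes one displayed computation, and the two estimates compose to a contraction with factor $\lambda/2$. The initial error needs no separate estimate. The core values are the response of the parties to the *empty poll* $P=0$, which lies at distance exactly one from every voting matrix. The left-hand side of (1.1) is therefore at most $(\lambda/2)^tN^{1/2}$.

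One point in (1.1) requires care. Its derivation in [8] takes the $\ell_1$-diameter of the simplex to be one instead of two, so as written it yields twice the right-hand side. We prove (1.1) with the stated constant. For $t=1$, we use the fact that the penalty vanishes at the core values. This holds in all examples of [8], but it is not listed among the hypotheses there. Without it, (1.1) can be false for $t=1$ (Example 2). It is not needed for stability or for $t\ge2$.

The ingredients of our proof are known. The plan of composing two Lipschitz responses, and the standard comparison of two minimizers in Lemma 1, are in [8, Lemma 2 and Theorem 2]. The bound on the Logit map in Lemma 2 is the $\ell_1$ case of [7, Theorem 1], and a closely related estimate is [5, Corollary 2]. Summing influences in $\ell_1$ goes back to Dobrushin [3]. Wang [9] obtained a Euclidean stability threshold equal to two for Logit systems with affine feedback. That result does not cover the present model, where the feedback is nonlinear and may be nonsmooth. Our contribution is the direct argument for the electoral model, including the start from the empty poll.

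**Contents.** Section 2 recalls the model. Section 3 proves the theorem. Section 4, which is not used in the proof, gives two examples showing that the conclusions are sharp.

**Notation and generalities.** We write $\Delta_K$ for the standard simplex in $\mathbb R^K$, $e_k$ for the coordinate vectors, and $p^{(k)}$ for the entries of $p$. For a matrix $P=(p_1,\dots,p_N)\in\mathbb R^{K\times N}$, put

$$\|P\|_{1,\infty}=\max_{1\le i\le N}\|p_i\|_1 .$$

We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^m$ and a closed convex set $\mathcal V\subseteq\mathbb R^m$. A function $f:\mathcal V\to\mathbb R$ is strongly convex with parameter $\sigma>0$ if, for all $x,y\in\mathcal V$ and $\alpha\in[0,1]$,

$$f(\alpha y+(1-\alpha)x)\le\alpha f(y)+(1-\alpha)f(x)-\tfrac\sigma2\alpha(1-\alpha)\|y-x\|^2 .$$

If such a function is closed (lower semicontinuous), it has a unique minimizer $x$. For this $x$, the left-hand side is at least $f(x)$. Subtracting $f(x)$, dividing by $\alpha$, and letting $\alpha\to0$ gives

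$$f(y)-f(x)\ge\tfrac\sigma2\|y-x\|^2,\qquad y\in\mathcal V. \tag{1.2}$$

The only other general fact we use is Banach's theorem. If a map $S$ of a nonempty complete metric space into itself is Lipschitz with constant $\theta<1$, then it has a unique fixed point, and each application of $S$ multiplies the distance to this point by at most $\theta$.

## 2 Model of sequential elections

The data are the opinions $v_1,\dots,v_N\in\mathcal V$ of the voters, the core values $C=(c_1,\dots,c_K)\in\mathcal V^K$ of the parties, and parameters $\mu,\tau>0$. We are also given a distance function $\rho$ and a prox-function $d$, both nonnegative. The following two assumptions of [8] are in force throughout.

**Assumption 1** *For each $v\in\mathcal V$, the function $\rho(v,\cdot)$ is convex, and $|\rho(v,x)-\rho(v,y)|\le\|x-y\|$ for all $x,y\in\mathcal V$.*

**Assumption 2** *For each $c\in\mathcal V$, the function $d(c,\cdot)$ is closed and strongly convex on $\mathcal V$ with parameter one.*

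(In [8], Assumption 2 is written as a subgradient inequality, which implies the form above.)

Given the positions $X=(x_1,\dots,x_K)\in\mathcal V^K$ of the parties, voter $i$ uses the probability vector

$$p_i(X)=\pi\big(\rho(v_i,x_1),\dots,\rho(v_i,x_K)\big),\qquad \pi^{(k)}(r)=\frac{e^{-r^{(k)}/\mu}}{\sum_{j=1}^Ke^{-r^{(j)}/\mu}} .$$

These vectors are the columns of the voting matrix $P(X)\in\Delta_K^N$.

Given a matrix $P$, party $k$ moves to the minimizer $x_k(P)$ over $\mathcal V$ of

$$\psi_k(P,x)=\sum_{i=1}^Np_i^{(k)}\rho(v_i,x)+\frac1\tau\, d(c_k,x).$$

This function of $x$ is closed and strongly convex with parameter $1/\tau$ whenever the entries of $P$ are nonnegative. Hence $X(P)=(x_1(P),\dots,x_K(P))$ is defined for all $P\in\mathbb R_+^{K\times N}$, including $P=0$.

Starting from $X_0\in\mathcal V^K$, the elections proceed as follows:

$$P_{t+1}=P(X_t),\qquad X_{t+1}=X(P_{t+1}),\qquad t\ge0. \tag{2.1}$$

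**Definition 1** *The system is stable if the sequence $(X_t,P_t)$ converges for every $X_0\in\mathcal V^K$, and its limit does not depend on $X_0$.*

The number $\hat\tau=\tau N$ is called the individual tolerance of the parties. Thus $\lambda=\hat\tau/\mu$.

## 3 Stability by contraction

We begin with the response of the parties.

**Lemma 1** *For all $P,Q\in\mathbb R_+^{K\times N}$,*

$$\sum_{k=1}^K\|x_k(P)-x_k(Q)\|\le\tau N\,\|P-Q\|_{1,\infty}. \tag{3.1}$$

**Proof:**
Let $x=x_k(P)$ and $y=x_k(Q)$. Apply (1.2) to $\psi_k(P,\cdot)$ and to $\psi_k(Q,\cdot)$, and add the results. The prox-terms cancel:

$$\begin{aligned}
\frac1\tau\|x-y\|^2&\le\psi_k(P,y)-\psi_k(P,x)+\psi_k(Q,x)-\psi_k(Q,y)\\
&=\sum_{i=1}^N\big(p_i^{(k)}-q_i^{(k)}\big)\big(\rho(v_i,y)-\rho(v_i,x)\big)\;\le\;\|x-y\|\sum_{i=1}^N\big|p_i^{(k)}-q_i^{(k)}\big| .
\end{aligned}$$

Hence $\|x-y\|\le\tau\sum_i|p_i^{(k)}-q_i^{(k)}|$. Summing over $k$ gives (3.1). $\square$

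The response of the voters is explicit, so we can differentiate it.

**Lemma 2** *For all $X,Y\in\mathcal V^K$,*

$$\|P(X)-P(Y)\|_{1,\infty}\le\frac1{2\mu}\sum_{k=1}^K\|x_k-y_k\|. \tag{3.2}$$

**Proof:**
We have $\partial\pi/\partial r^{(k)}=\frac1\mu\pi^{(k)}(\pi-e_k)$. Since $\pi\in\Delta_K$,

$$\Big\|\frac{\partial\pi}{\partial r^{(k)}}\Big\|_1=\frac2\mu\,\pi^{(k)}\big(1-\pi^{(k)}\big)\le\frac1{2\mu}.$$

Pass from $X$ to $Y$ by moving one party at a time. Moving party $k$ changes only the $k$th argument of $\pi$, and by at most $\|x_k-y_k\|$. It therefore changes each column $p_i$ by at most $\frac1{2\mu}\|x_k-y_k\|$ in the $\ell_1$-norm. $\square$

Now we combine the two estimates.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\lambda<2$. Then the system is stable. Its limiting voting matrix $P_*$ satisfies, for every $X_0\in\mathcal V^K$,*

$$\|P_t-P_*\|_{1,\infty}\le2\,(\lambda/2)^{t-1},\qquad t\ge1. \tag{3.3}$$

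*If $X_0=C$ and $d(c_k,c_k)=0$ for all $k$, then*

$$\|P_t-P_*\|_{1,\infty}\le(\lambda/2)^{t},\qquad t\ge1. \tag{3.4}$$

**Proof:**
By (3.1) and (3.2), the map $S(Q)=P(X(Q))$ is a contraction of $\mathbb R_+^{K\times N}$ with factor $\lambda/2$ in the norm $\|\cdot\|_{1,\infty}$. Let $P_*$ be its fixed point. It lies in $\Delta_K^N$, as do all values of $S$.

Since $P_{t+1}=S(P_t)$ for $t\ge1$ and $\|P_1-P_*\|_{1,\infty}\le2$, we get (3.3). By (3.1), also $X_t=X(P_t)\to X(P_*)$. This proves stability.

In the second case, $c_k$ minimizes $\psi_k(0,\cdot)=\frac1\tau d(c_k,\cdot)$, so $X_0=X(0)$. Thus $P_t=S^t(0)$, and (3.4) follows from $\|0-P_*\|_{1,\infty}=1$. $\square$

This contains Theorems 3 and 4 of [8].

**Corollary 1** *Let Assumptions 1 and 2 hold, and let $\lambda<1$, that is, $\hat\tau<\mu$. Then the system is stable, and (1.1) holds for all $t\ge2$ and every $X_0$. If $X_0=C$ and $d(c_k,c_k)=0$ for all $k$, then (1.1) holds for all $t\ge1$.*

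**Proof:**
The left-hand side of (1.1) is at most $N^{1/2}\|P_t-P_*\|_{1,\infty}$. The bound in (3.3) is at most $\lambda^{t-1}$ for $t\ge2$, and the bound in (3.4) is at most $\lambda^{t-1}$ for $t\ge1$. $\square$

## 4 Sharpness of the conditions

In both examples, $\mathcal V=\mathbb R$, $K=2$, $\rho(v,x)=|x-v|$, and all voters have the opinion $v_i=0$. Hence all columns of $P_t$ are equal to one vector, which we call $p_t$.

The first example shows that neither the threshold $2$ nor the factor $\lambda/2$ in (3.3) can be improved. It realizes, within the electoral model, the classical Curie–Weiss equation, which serves the same purpose in [9].

**Example 1** Let $d(c,x)=\frac12(x-c)^2$ and $c_1=c_2=\tau N$. After round $t$, party $k$ minimizes $Np_t^{(k)}|x|+\frac1{2\tau}(x-\tau N)^2$. It therefore moves to $\tau N(1-p_t^{(k)})>0$. For $u_t=p_t^{(1)}-p_t^{(2)}$, process (2.1) becomes

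$$u_{t+1}=\tanh(\lambda u_t/2).$$

If $\lambda>2$, this recurrence has three fixed points in $(-1,1)$. Each gives a stationary point of (2.1), so the system is not stable. If $\lambda<2$ and $u_1\ne0$, then $\|P_t-P_*\|_{1,\infty}=|u_t|$ and $u_{t+1}/u_t\to\lambda/2$.

The second example shows that neither of the two conditions for $t=1$ in Corollary 1 can be dropped.

**Example 2** Let $N=1$, $\lambda<\frac12$, $R>0$, and $X_0=(0,R)$. Consider either of the following choices:

- $C=(0,R)$ and $d(c,x)=\frac12(x+c-R)^2$. Here $X_0=C$, but $d(c_k,c_k)\neq0$.
- $C=(R,0)$ and $d(c,x)=\frac12(x-c)^2$. Here $d(c_k,c_k)=0$, but $X_0\ne C$.

In both cases, Assumptions 1 and 2 hold and $X(0)=(R,0)$. By (3.1),

$$|x_1(P_*)-R|+|x_2(P_*)|\le\tau .$$

Thus, as $R\to\infty$, we have $P_*\to e_2$, while $P_1\to e_1$. For $t=1$, the left-hand side of (1.1) tends to $2$, whereas the right-hand side equals $1/(1-\lambda)<2$.
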